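# Predictable Progress Without a Reproducible Path: Gradient Descent on Rough Gaussian Random Functions in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We study gradient descent on stationary isotropic Gaussian random functions with Hölder continuous gradient. First the dimension tends to infinity, then the learning rate $\eta$ tends to zero. All results concern the time before the limiting gradient norm first vanishes. We prove that the cost curve has a unique limit for every Hölder exponent. Whether the path is reproducible, under small changes of the initialization or between two small learning rates, is decided by a necessary and sufficient integral test on the covariance. Matérn kernels pass the test exactly when their smoothness is $\nu\ge 3/2$. For two runs started $\delta\to0$ apart, with $\eta\log(1/\delta)\to0$, we also determine the distance at time $t$. For $1<\nu<3/2$ it has a positive limit that does not depend on how $\eta$ and $\delta$ vanish. For $\nu=3/2$ it is $\max(\delta,\eta)^{\theta(t)+o(1)}$, where $\theta$ is an explicit functional of the cost curve.

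## 1 Introduction

Two training runs of a large model tend to have nearly the same cost curve. They can nevertheless produce different models, even if they start from almost the same point (Summers and Dinneen, 2021), and non-smooth activation functions appear to make this worse (Shamir et al., 2020). Benning and Döring (2026) explain the first observation for isotropic Gaussian random functions (GRFs): over a fixed number of steps, the cost curve of a gradient span algorithm becomes deterministic as the dimension grows. We ask what their model says about the second observation. If the progress is predictable, is the path reproducible?

For a fixed number of steps it is, by continuity. If the gradient is Lipschitz it also is, by Gronwall's inequality. The question is what happens when the gradient is only Hölder continuous and the learning rate $\eta$ is small, so that reaching time $t$ takes a large number $t/\eta$ of steps. It is then not even clear that the cost curve has a limit as $\eta\to0$. Informally, we prove the following for stationary isotropic GRFs with Hölder gradient. The dimension tends to infinity first, and time is restricted to the interval before the limiting gradient norm first vanishes.

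> **The cost curve of gradient descent always converges as the learning rate vanishes. The path is reproducible if and only if an explicit integral of the covariance diverges. Otherwise, runs with arbitrarily close starting points and correspondingly small learning rates make the same progress along macroscopically different paths.**

**Related work.** Mean field equations for a particle in a high-dimensional random potential go back to Franz and Mézard (1994) and Cugliandolo and Le Doussal (1996). Equations of this type were proved for spherical spin glasses by Ben Arous et al. (2006), and for empirical risks by Celentano et al. (2021), who also take the step size to zero after the dimension. These proofs use locally Lipschitz vector fields, so the underlying flow is well posed. We obtain existence, uniqueness and convergence for equations with a singular memory kernel, including cases where the iterates themselves do not converge.

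The separation of infinitesimally close trajectories is called *spontaneous stochasticity* in turbulence. It is well understood for velocity fields that are white in time (Bernard et al., 1998; Le Jan and Raimond, 2002). In a time-independent field, a pair of trajectories is swept past the small scales and averages over them, an effect discussed by Chaves et al. (2003). The closest work is that of Colombo et al. (2026). They identify the Hölder exponent $1/2$ as the uniqueness threshold for autonomous random velocity fields with a multiscale finite range structure in fixed dimension. This exponent corresponds to $\nu=3/2$, so neither the location of our threshold nor its explanation by sweeping is new. To our knowledge, the convergence of the cost curve below the threshold, the integral test, the critical exponent $\theta(t)$, and the unique limiting separation with its exact constant are new.

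**Organisation of the article.** Section 2 contains the setting and the results. Section 3 explains the threshold heuristically. Section 4 contains the proofs, and Section 5 lists what remains open.

## 2 Setting and main results

### 2.1 The optimization algorithm

Let $\mathbf f_d:\mathbb R^d\to\mathbb R$ be a random function. Gradient descent with learning rate $\eta\in(0,1]$ is
$$X^\eta_{k+1}=X^\eta_k-\eta\nabla\mathbf f_d(X^\eta_k),\qquad X_0^\eta=0 .$$
Step $k$ corresponds to the time $t_k=k\eta$. Let $Y^\eta$ be the run on the same function started at $\delta e$, where $e$ is a deterministic unit vector and $\delta\in(0,1]$. We measure reproducibility by
$$\Delta_{\eta,\delta}(t)=\lim_{d\to\infty}\big\|X^\eta_{\lfloor t/\eta\rfloor}-Y^\eta_{\lfloor t/\eta\rfloor}\big\|,\qquad \Lambda_{\eta,\eta'}(t)=\lim_{d\to\infty}\big\|X^\eta_{\lfloor t/\eta\rfloor}-X^{\eta'}_{\lfloor t/\eta'\rfloor}\big\|.$$
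These limits exist in probability and are deterministic (Proposition 7).

**Definition 1.** A limit $\eta,\delta\to0$ is *admissible* if $\eta\log(1/\delta)\to0$.

Lower bounds on $\Delta$ require some such restriction, because $\Delta_{\eta,\delta}(t)\to0$ as $\delta\to0$ for fixed $\eta$. Every power $\delta=\eta^p$ with $p>0$ is admissible, and so is $\delta=\exp(-\eta^{-1/2})$.

### 2.2 The class of random functions

**Assumption 2.** For every $d$, $\mathbf f_d$ is a centered GRF with
$$\mathsf{Cov}(\mathbf f_d(x),\mathbf f_d(y))=\tfrac1d\,C\big(\tfrac12\|x-y\|^2\big).$$
The function $K=-C'$ satisfies $K(0)=1$ and $1-K(r)=O(r^\alpha)$ as $r\to0$, for some $\alpha>0$.

This assumption is in force throughout. The condition $K(0)=1$ is a normalization. Since $\alpha$ may be decreased, we always take $\alpha<1/2$.

By Schoenberg (1938), $C$ is the Laplace transform of a finite measure. Hence $K(r)=\int e^{-\xi r}\sigma(d\xi)$ for a probability measure $\sigma$ on $(0,\infty)$. Put $J=-K'$, where $J(0)=\infty$ is allowed. Both $K$ and $J$ are positive, decreasing and convex. This gives, for a constant $M$ and all $r,r'>0$,
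$$rJ(r)\le1-K(r)\le Mr^\alpha,\qquad |J'(r)|\le Mr^{\alpha-2},\qquad |K(r)-K(r')|\le M|r-r'|^\alpha. \tag{1}$$
Define
$$\Psi(r,u)=K(r)-K(r+u),\qquad \Phi(u)=\int_0^\infty\Psi\big(\tfrac{\tau^2}2,u\big)\,d\tau .$$
The function $\Psi$ is decreasing in $r$ and satisfies $\Psi(r,u)\le uJ(r)$. Both $\Psi$ and $\Phi$ are finite, increasing and concave in $u\ge0$, and vanish at $u=0$.

The main example is the Matérn kernel of smoothness $\nu>1$. With $\beta=\nu-1$ and the modified Bessel function $\mathcal K_\beta$, it has $K(\rho^2/2)=2^{1-\beta}\rho^\beta\mathcal K_\beta(\rho)/\Gamma(\beta)$. For $\nu=3/2$ this is $e^{-\rho}$.

### 2.3 Main results

We begin with the Matérn case. The limiting cost curve $\mathfrak f$ and the first time $T_*\in(0,\infty]$ at which its slope vanishes are constructed in Theorem 4.

**Corollary 3 (Matérn kernels).** *Let $\nu>1$ and $0<t<T_*$. Each of $\Delta_{\eta,\delta}(t)$ and $\Lambda_{\eta,\eta'}(t)$ tends to zero with its two parameters if and only if $\nu\ge3/2$. In every admissible limit:*

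| smoothness | distance $\Delta_{\eta,\delta}(t)$ |
|---|---|
| $3/2<\nu<2$ | is of order $\max(\delta,\eta^{1/(4-2\nu)})$ |
| $\nu=3/2$ | is $\max(\delta,\eta)^{\theta(t)+o(1)}$, where $\theta(t)=\exp\big(-\int_0^t(-\mathfrak f'(s))^{-1/2}ds\big)$ |
| $1<\nu<3/2$ | converges to a number $\Delta_*(t)>0$ depending only on $\nu$ and $t$ |

To describe the cost curve, consider triples $(V,R,F)$ of measurable functions, with $V$ symmetric on $[0,T]^2$ and $R,F$ defined for $0\le s<t\le T$. They represent inner products of gradients, a response and a friction kernel. Call a triple *tame* if, for some $M$,
$$|V|,|R|\le M,\qquad|F(t,s)|\le M(t-s)^{2\alpha-1},\qquad r(t,s):=\tfrac12\int_s^t\!\!\int_s^tV\ \ge\ \frac{(t-s)^2}M .$$
Regard $F$ as the operator $(F\phi)(t)=\int_0^tF(t,s)\phi(s)\,ds$. The limiting equations are
$$F(t,s)=\int_0^sR(t,u)J(r(t,u))\,du,\tag{2a}$$
$$R(t,s)+\int_s^tR(t,u)F(u,s)\,du=1,\tag{2b}$$
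$$\big((I+F)\otimes(I+F)\big)V=K\circ r.\tag{2c}$$

**Theorem 4 (Predictable progress at vanishing learning rate).** *There is $T_*\in(0,\infty]$ such that (2) has exactly one tame solution on $[0,T]$ for every $T<T_*$. The function $\mathfrak g(t)=V(t,t)^{1/2}$ is continuous and positive on $[0,T_*)$, with $\mathfrak g(0)=1$. If $T_*<\infty$, then $\mathfrak g(t)\to0$ as $t\uparrow T_*$. With $\mathfrak f(t)=-\int_0^t\mathfrak g^2$, for all $T<T_*$ and $\varepsilon>0$,*
$$\lim_{\eta\to0}\limsup_{d\to\infty}\mathsf P\Big(\max_{t_k\le T}\Big\{|\mathbf f_d(X_k^\eta)-\mathfrak f(t_k)|+\big|\|\nabla\mathbf f_d(X^\eta_k)\|-\mathfrak g(t_k)\big|\Big\}>\varepsilon\Big)=0 .$$

**Theorem 5 (Integral test).** *The following are equivalent.*

- (a) $\int_0^1du/\Phi(u)=\infty$.
- (b) *For every $t\in(0,T_*)$, $\Delta_{\eta,\delta}(t)\to0$ as $\eta,\delta\to0$.*
- (c) *For every $t\in(0,T_*)$, $\Lambda_{\eta,\eta'}(t)\to0$ as $\eta,\eta'\to0$.*

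*If the integral is finite, then for every $t\in(0,T_*)$ there is $c(t)>0$ such that $\liminf\Delta_{\eta,\delta}(t)\ge c(t)$ in every admissible limit, and $\liminf_{\eta\to0}\Lambda_{\eta,\eta'}(t)\ge c(t)/2$ for every $\eta'$.*

In the second case no learning rate is small enough: decreasing it further moves the iterate at time $t$ by a macroscopic amount.

**Theorem 6 (Separation laws).** *Suppose that $1-K(\rho^2/2)\sim a\rho^{2\beta}$ as $\rho\to0$, with $a>0$ and $0<\beta<1$. Fix $t\in(0,T_*)$. In every admissible limit the following hold.*

(i) *If $\beta>1/2$, then $\Delta_{\eta,\delta}(t)\asymp\max(\delta,\eta^{1/(2-2\beta)})$.*

(ii) *If $\beta=1/2$, then*
$$\frac{\log\Delta_{\eta,\delta}(t)}{\log\max(\delta,\eta)}\longrightarrow\exp\Big(-a\int_0^t\frac{ds}{\mathfrak g(s)}\Big).$$

(iii) *If $\beta<1/2$, then $\Delta_{\eta,\delta}(t)\to\Delta_*(t)>0$, where the function $\Delta_*$ depends only on $C$. As $t\to0$,*
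$$\Delta_*(t)\sim\big(2(1-2\beta)\,aI_\beta\,t\big)^{1/(1-2\beta)},\qquad I_\beta=\int_0^\infty\big((1+s^2)^\beta-s^{2\beta}\big)\,ds .$$

## 3 Discussion of the threshold

This section is heuristic and is not used in the proofs.

Consider two runs that travel side by side at speed $\mathfrak g$ and distance $\sqrt{2u}$. The difference of their gradients has autocovariance about $2\Psi(\mathfrak g^2\tau^2/2,u)$ at time lag $\tau$. Integrating over the lag suggests
$$u'\approx2\Phi(u)/\mathfrak g .$$
Theorem 5 is Osgood's uniqueness criterion for this equation. If $\beta<1/2$, then $\Phi(u)\asymp u^{\beta+1/2}$ and a solution can leave zero. If $\beta=1/2$, then $\Phi(u)\asymp u\log(1/u)$ and it just fails to do so.

The cost curve escapes this instability because it only involves distances *within* one run. A small change of the gradient inner products $V$ changes each $r(t,s)$ by a small relative amount, and $K$ is Lipschitz as a function of $\log r$.

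## 4 Proofs

We first take the limit in $d$ and obtain an exact recursion. Its coefficients turn out to be hitting probabilities of a Markov chain, which bounds them uniformly in $\eta$ although $J$ is singular. A stability estimate for (2) then proves Theorem 4. Finally, we show that the distance between two runs obeys the differential equation of Section 3 up to controlled errors.

The positive constants $c$ and $M$ depend only on $C$, $\alpha$ and the horizon $T$, and may change from line to line.

### 4.1 The limit in the dimension

With $r=\frac12\|x-y\|^2$, the covariance of $\nabla\mathbf f_d(x)$ and $\nabla\mathbf f_d(y)$ is $\Sigma(x,y)/d$, where
$$\Sigma(x,y)=K(r)I-J(r)(x-y)(x-y)^T .$$
By (1), $\Sigma$ is Hölder continuous with $\Sigma(x,x)=I$, so $\mathbf f_d$ has a continuously differentiable version.

The next proof uses the adapted coordinates of Benning and Döring (2026). We include it because we need the limit in closed form and allow $J(0)=\infty$. Like them, we use the following conditioning principle (Benning and Szymanski, 2026). If each evaluation point of a continuous GRF is a measurable function of the earlier evaluations, then the conditional law of the next evaluation is given by the Gaussian formula with the points treated as deterministic.

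**Proposition 7.** *For $k=1,\dots,n$ let $Z_k=s_ke+\sum_{j<k}w_{kj}G_j$ and $G_k=\nabla\mathbf f_d(Z_k)$. Assume that the coefficient vectors $(s_k,w_{k1},\dots,w_{k,k-1},0,\dots)$ are deterministic, independent of $d$ and pairwise distinct. Then the Gram matrix of $(e,G_1,\dots,G_n)$ converges in probability to that of deterministic vectors $(e,g_1,\dots,g_n)$ with the following structure. Put $z_k=s_ke+\sum_{j<k}w_{kj}g_j$ and $r_{kj}=\frac12\|z_k-z_j\|^2$. There are linearly independent $h_1,\dots,h_n$, orthogonal to $e$, such that*
$$\langle h_k,h_j\rangle=K(r_{kj}),\qquad g_k=h_k-\sum_{j<k}B_{kj}J(r_{kj})(z_k-z_j),$$
*where $B_{kj}$ is the coefficient of $h_j$ in $z_k$.*

*Proof.* Suppose the claim holds up to $k-1$. The space spanned by $e,g_1,\dots,g_{k-1}$ is also spanned by $e,h_1,\dots,h_{k-1}$. It has dimension $k$, and we identify it with $\mathbb R^k$ by Gram–Schmidt. In particular $z_1,\dots,z_k$ are distinct.

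A mixture of Gaussian kernels has a positive spectral density. Hence $(K(r_{ij}))_{i,j\le k}$ is strictly positive definite, and $h_k$ exists, at a distance $\varsigma>0$ from $\mathbb R^k$. Define $g_k$ by the stated formula. The block matrix $(\Sigma(z_i,z_j))_{i,j<k}$ is strictly positive definite too, since its quadratic form is the integral of $|\sum_j\langle\omega,v_j\rangle e^{\mathrm i\langle\omega,z_j\rangle}|^2$ against a positive density.

Let $S=\operatorname{span}\{e,G_1,\dots,G_{k-1}\}$. In the Gram–Schmidt basis of $S$, the coordinates of $Z_1,\dots,Z_k$ and $G_1,\dots,G_{k-1}$ converge to those of their limiting counterparts. Condition on $G_1,\dots,G_{k-1}$. All points lie in $S$, so each $\Sigma(Z_i,Z_j)$ is block diagonal for $S\oplus S^\perp$, and it is a multiple of the identity on $S^\perp$.

The observed gradients have no component in $S^\perp$. So the $S^\perp$ component of $G_k$ is centered with covariance $(\varsigma^2+o(1))I/d$, and its norm tends to $\varsigma$.

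The $S$ component has total conditional variance at most $k/d$, so it suffices to find the limit of its conditional mean. By continuity this limit is $\sum_{j<k}\Sigma(z_k,z_j)v_j$, where $(v_j)$ is the unique solution of $\sum_{j<k}\Sigma(z_i,z_j)v_j=g_i$ for $i<k$. We claim that $(v_j)$ is the basis dual to $h_1,\dots,h_{k-1}$ in their span. For this choice $\langle z_i-z_j,v_j\rangle=B_{ij}$, which vanishes for $j\ge i$. Thus for $i\le k$,
$$\sum_{j<k}\Sigma(z_i,z_j)v_j=\sum_{j<k}\langle h_i,h_j\rangle v_j-\sum_{j<i}B_{ij}J(r_{ij})(z_i-z_j).$$
The first sum on the right is the projection of $h_i$ onto $\mathbb R^k$. So the right side equals $g_i$ for $i<k$, which proves the claim, and it equals the projection of $g_k$ for $i=k$. ∎

Proposition 7 applies jointly to two runs, with a shared starting point listed once. Write $x_k,g_k,h_k$, $k\ge0$, for the limiting vectors of one run, and $r_{kj}=\frac12\|x_k-x_j\|^2$. By induction, $x_k-x_0$ and $g_k$ only involve the vectors $h_j$ of the same run:
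$$x_k=x_0-\eta\sum_{j<k}R_{kj}h_j,\qquad g_k=h_k+\eta\sum_{j<k}R_{kj}J(r_{kj})(x_k-x_j).\tag{3}$$
Set $R_{kj}=0$ for $j\ge k$. Comparing coefficients in $x_{k+1}=x_k-\eta g_k$ gives $R_{k+1,k}=1$ and, for $j<k$,
$$R_{k+1,j}=\Big(1-\sum_{i<k}\pi_{ki}\Big)R_{kj}+\sum_{i<k}\pi_{ki}R_{ij},\qquad\pi_{ki}=\eta^2R_{ki}J(r_{ki}).\tag{4}$$
The arrays $R$ and $r$ therefore depend only on $C$ and $\eta$.

For $i<k$ put $F_{ki}=\eta\sum_{j\le i}R_{kj}J(r_{kj})$. Insert $x_k-x_j=-\eta\sum_{j\le i<k}g_i$ into (3) and use linear independence. This gives
$$g_k+\eta\sum_{i<k}F_{ki}g_i=h_k,\qquad R_{ki}+\eta\sum_{i<j<k}R_{kj}F_{ji}=1\quad(i<k).\tag{5}$$

### 4.2 Bounds that are uniform in the learning rate

**Lemma 8.** *There are constants $M_0$ and $M_L$, $L\ge1$, such that for each $L$, with probability tending to one, all $x,y$ in the ball of radius $L$ satisfy*
$$\|\nabla\mathbf f_d(x)\|\le M_0\sqrt L,\qquad\|\nabla\mathbf f_d(x)-\nabla\mathbf f_d(y)\|\le M_L\|x-y\|^{\alpha/2}.$$

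*Proof.* Consider $\zeta(x,v)=\sqrt d\,\langle\nabla\mathbf f_d(x),v\rangle$ for $\|x\|\le L$ and $\|v\|\le1$. Its variance is at most one. By (1), its canonical metric is at most $M\|x-x'\|^\alpha+\|v-v'\|$. So its metric entropy at scale $\varepsilon\le2$ is at most $Md\log(ML/\varepsilon)$. Dudley's bound gives $\mathsf E\sup\zeta\le M\sqrt{dL}$ and, for $i\ge0$,
$$\mathsf E\sup_{\|x-y\|\le2^{-i},\,v}\big(\zeta(x,v)-\zeta(y,v)\big)\le M_L\sqrt{d(i+1)}\,2^{-i\alpha}.$$
By the Borell–TIS inequality, the first supremum exceeds its mean by $\sqrt d$ with probability at most $e^{-d/2}$. The second exceeds its mean by $\sqrt d\,2^{-i\alpha/2}$ with probability at most $\exp(-cd2^{i\alpha})$. A union bound over $i$ finishes the proof. For both inequalities see Adler and Taylor (2007). ∎

Fix any $T<\infty$. For $L$ large, Lemma 8 keeps every run started in the unit ball inside the ball of radius $L$ up to time $T+1$, for all $\eta\le1$. In this ball $\mathbf f_d$ is $M$-Lipschitz. The linear interpolation $X(t)$ of the iterates satisfies
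$$\Big|\tfrac{d}{dt}\mathbf f_d(X(t))+\|\nabla\mathbf f_d(X_{\lfloor t/\eta\rfloor})\|^2\Big|\le M\eta^{\alpha/2}\tag{6}$$
between grid times. Let $x(t)$ interpolate the $x_k$ linearly, and put $g^\eta(t)=g_{\lfloor t/\eta\rfloor}$. Letting $d\to\infty$ gives, for $s\le t\le T$,
$$\|g^\eta(t)\|\le M,\qquad\|g^\eta(t)-g^\eta(s)\|\le M(t-s+\eta)^{\alpha/2},\tag{7}$$
$$M\|x(t)-x(s)\|\ge\int_s^t\big(\|g^\eta(u)\|^2-M\eta^{\alpha/2}\big)\,du .$$
Define
$$T_*=\sup\Big\{T:\ \liminf_{\eta\to0}\ \inf_{t\le T}\|g^\eta(t)\|>0\Big\}.$$
Since $\|g_0\|=1$, (7) shows that $T_*>0$.

From now on $T<T_*$, all times lie in $[0,T]$, and $\eta$ is small. Then
$$c|t-s|\le\|x(t)-x(s)\|\le M|t-s|.\tag{8}$$
With (1) and $\alpha<1/2$, this yields
$$\eta\sum_{j\le i}J(r_{kj})\le M(t_k-t_i)^{2\alpha-1}\qquad(i<k).\tag{9}$$

**Lemma 9.** *For $j<k$,*
$$c\le R_{kj}\le1,\qquad R_{kj}\ge1-M(t_k-t_j)^{2\alpha},\qquad0\le F_{kj}\le M(t_k-t_j)^{2\alpha-1}.$$

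*Proof.* Suppose the rows of $R$ up to $k$ have entries in $[0,1]$. Then $\pi_{ki}\ge0$, and $\sum_i\pi_{ki}\le M\eta^{2\alpha}\le1$ by (9). So (4) is a convex combination, and row $k+1$ has entries in $[0,1]$. The bound on $F$ now follows from (9), and the second bound on $R$ from (5).

Consider the Markov chain that moves from $k+1$ to $i<k$ with probability $\pi_{ki}$, and otherwise to $k$. By (4), $R_{kj}$ is the probability that the chain started at $k$ visits $j+1$. Hence $R_{kj}\ge R_{ki}R_{i+1,j}$ for $j\le i<k$. We already know that $R\ge1/2$ when the time lag is below a fixed constant. Multiplying a bounded number of such factors gives $R\ge c$. ∎

### 4.3 Proof of Theorem 4

Call a tame triple an *$\varepsilon$-solution* if (2b) and (2c) hold with error at most $\varepsilon$, and (2a) holds with error at most $\varepsilon(t-s)^{\alpha-1}$.

*Step 1: stability.* Let $(V,R,F)$ and $(\tilde V,\tilde R,\tilde F)$ be $\varepsilon$-solutions. For $\lambda\ge1$ define the finite numbers
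$$n_V=\sup e^{-\lambda\max(t,s)}|V-\tilde V|,\quad n_R=\sup e^{-\lambda t}|R-\tilde R|,\quad n_F=\sup e^{-\lambda t}(t-s)^{1-\alpha}|F-\tilde F| .$$
In this step $M$ may depend on the tameness constants, but not on $\lambda$. For $s<t$,
$$|r-\tilde r|(t,s)\le n_V(t-s)\int_s^te^{\lambda u}du\le n_V\lambda^{-\alpha}e^{\lambda t}(t-s)^{2-\alpha}.$$
Tameness and (1) therefore give
$$|K(r)-K(\tilde r)|\le Mn_V\lambda^{-\alpha}e^{\lambda t},\qquad|J(r)-J(\tilde r)|\le Mn_V\lambda^{-\alpha}e^{\lambda t}(t-s)^{\alpha-2}.$$
Subtracting the two copies of (2a), we obtain
$$n_F\le M(\varepsilon+n_R+\lambda^{-\alpha}n_V).$$

A forward or backward Volterra operator with kernel bounded by $M|t-s|^{2\alpha-1}$ has $n$-th power of norm at most $M^n/\Gamma(1+2\alpha n)$ on bounded functions. So the identity plus such an operator has an inverse of norm at most $M$.

Fix $t$ and subtract the two copies of (2b). This is a backward Volterra equation for $(R-\tilde R)(t,\cdot)$. Its right side is at most
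$$2\varepsilon+Mn_F\int_s^te^{\lambda u}(u-s)^{\alpha-1}du\le2\varepsilon+Mn_F\lambda^{-\alpha}e^{\lambda t},$$
as one sees by splitting the integral at $u-s=1/\lambda$. Hence $n_R\le M(\varepsilon+\lambda^{-\alpha}n_F)$.

On bounded functions on $[0,t]$, the operator $F-\tilde F$ has norm at most $Mn_Fe^{\lambda t}$. Subtracting the two copies of (2c) on $[0,t]^2$ and inverting $(I+F)\otimes(I+F)$ gives $n_V\le M(\varepsilon+n_F+\lambda^{-\alpha}n_V)$.

For large $\lambda$, the three inequalities imply $n_V+n_R+n_F\le M\varepsilon$. In particular, tame solutions are unique.

*Step 2: consistency.* Let $k=\lfloor t/\eta\rfloor$ and $j=\lfloor s/\eta\rfloor$. Put $V^\eta(t,s)=\langle g_k,g_j\rangle$. Let $(R^\eta,F^\eta)(t,s)$ equal $(R_{kj},F_{kj})$ if $j<k$ and $(1,0)$ if $j=k$. The associated function $r^\eta$ is $\frac12\|x(t)-x(s)\|^2$. By (7), (8) and Lemma 9, these triples are tame uniformly in $\eta$. We check that they are $M\eta^\alpha$-solutions.

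By (5), the left side of (2c) equals $K(r_{kj})$, which is within $M\eta^\alpha$ of $K(r^\eta(t,s))$. Also by (5), the error in (2b) is $(t-t_k)F^\eta(t,s)\le M\eta^{2\alpha}$.

If $t-s\le4\eta$, both sides of (2a) are at most $M(t-s)^{2\alpha-1}\le M\eta^\alpha(t-s)^{\alpha-1}$. Otherwise, write
$$F_{kj}=\int_0^{t_{j+1}}R^\eta(t,u)\,J(r_{k,\lfloor u/\eta\rfloor})\,du .$$
The interval $[s,t_{j+1}]$ contributes at most $M\eta(t-s)^{2\alpha-2}$. On $[0,s]$, rounding changes $r^\eta(t,u)$ by at most $M\eta(t-u)$, and so changes $J$ by at most $M\eta(t-u)^{2\alpha-3}$. The total error is at most $M\eta(t-s)^{2\alpha-2}\le M\eta^\alpha(t-s)^{\alpha-1}$.

*Step 3: conclusion.* By the first two steps, $(V^\eta,R^\eta,F^\eta)$ is Cauchy in the norms of Step 1. Its limit is tame and solves (2) by dominated convergence. In particular $V^\eta,R^\eta,r^\eta$ converge uniformly, and $\|g^\eta\|\to\mathfrak g$ uniformly.

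The function $\mathfrak g$ is continuous by (7) and positive by the definition of $T_*$. Suppose $T_*<\infty$ and $\limsup_{t\uparrow T_*}\mathfrak g(t)>0$. Then (7), which holds for every horizon, would keep $\|g^\eta\|$ away from zero beyond $T_*$, a contradiction. The convergence in probability follows from Proposition 7, (6) and $\mathbf f_d(0)\to0$. ∎

We record a consequence of (7) and the convergence of $\|g^\eta\|$. For each $\varepsilon>0$ there is $\ell>0$ such that, for small $\eta$ and $0<t_k-t_j\le2\ell$,
$$1-\varepsilon\le\frac{\|x_k-x_j\|}{\mathfrak g(t_i)(t_k-t_j)}\le1+\varepsilon,\qquad i\in\{j,k\}.\tag{10}$$

### 4.4 The distance between two runs

Let $y_k$ be the limiting run from $\delta e$, and put $D_{kj}=\frac12\|x_k-y_j\|^2-r_{kj}$. The vectors $h_p$ of the first run and $h'_q$ of the second satisfy $\langle h_p,h_q'\rangle=K(r_{pq}+D_{pq})$. Expand $\|x_k-y_j\|^2$ and $\|x_k-x_j\|^2$ using (3) and subtract. This gives the exact recursion
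$$D_{kj}=\frac{\delta^2}2+\sum_{p<k,\,q<j}R_{kp}R_{jq}P_{pq},\qquad P_{pq}=\eta^2\Psi(r_{pq},D_{pq}),\tag{11}$$
which holds for every $\eta$. We have $\Delta_{\eta,\delta}(t_k)^2=2D_{kk}$. For small $\eta$, Lemma 9 and induction show that $D$ and $P$ are symmetric and positive. Define
$$U_{kj}=\frac{\delta^2}2+\sum_{p<k,\,q<j}P_{pq},\qquad U_k=U_{kk},\qquad U(t)=U_{\lfloor t/\eta\rfloor}.$$
The sequence $U_k$ is increasing, and it is bounded because $P_{pq}\le\eta^2$. It controls the whole array $D$.

**Lemma 10.** *For $j\le k$,*
$$\max\{c,\,1-Mt_k^{2\alpha}\}\,U_j\le D_{kj}\le\exp\big(M(t_k-t_j)^{2\alpha}\big)\,U_j .$$

*Proof.* Lemma 9 gives the lower bound and $D_{kj}\le U_{kj}$. For $q<j\le p$ we have $P_{pq}\le\eta^2J(r_{pq})U_{pj}$. So by (9),
$$U_{kj}\le U_j+M\eta\sum_{j\le p<k}(t_p-t_{j-1})^{2\alpha-1}U_{pj}.$$
The discrete Gronwall inequality gives the upper bound. ∎

The next two lemmas are the two halves of the equation $u'\approx2\Phi(u)/\mathfrak g$.

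**Lemma 11.** *For each $\varepsilon>0$ there is $M_\varepsilon$ such that, for small $\eta$,*
$$\frac{U_{k+1}-U_k}\eta\le\frac{(2+\varepsilon)\Phi(U_k)}{\mathfrak g(t_k)}+M_\varepsilon U_k+\eta\big(1-K(U_k)\big).$$

*Proof.* We have $U_{k+1}-U_k=P_{kk}+2\sum_{q<k}P_{kq}$ and $P_{kk}\le\eta^2(1-K(U_k))$. Choose $\ell$ small. If $t_k-t_q\le\ell$, then (10), Lemma 10 and concavity give
$$P_{kq}\le(1+\varepsilon)\,\eta^2\,\Psi\big(\tfrac12(1-\varepsilon)^2\mathfrak g(t_k)^2(t_k-t_q)^2,\ U_k\big).$$
This bound decreases with the lag, so these terms sum to at most $\frac{1+\varepsilon}{1-\varepsilon}\,\eta\,\Phi(U_k)/\mathfrak g(t_k)$. Each remaining term is at most $M\eta^2J(c\ell^2)U_k$. Renaming $\varepsilon$ gives the claim. ∎

**Lemma 12.** *For each $\varepsilon>0$ there is $\ell>0$ such that, for $0\le s<t\le T$ with $t-s\le\ell$, in every admissible limit,*
$$\int_{cU(s)}^{(1+\varepsilon)U(t)}\frac{du}{\Phi(u)}\ge(2-\varepsilon)\int_s^t\frac{d\tau}{\mathfrak g(\tau)}-o(1).$$

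*Proof.* Let $m=\lfloor s/\eta\rfloor$ and $n=\lfloor t/\eta\rfloor$. Let $c\le1$ be the square of the uniform lower bound on $R$. For $m\le k\le n$ put
$$W_k=cU_m+\sum_{m\le p,q<k}P_{pq}\ \le\ U_k .$$
In (11), keep only the terms whose two summation indices are both below $m$ or both at least $m$. For small $\ell$, Lemma 9 then gives $D_{pq}\ge(1-\varepsilon)W_q$ whenever $m\le q\le p\le n$. By (10) and concavity,
$$P_{pq}\ge(1-\varepsilon)\eta^2\psi_q(t_p-t_q),\qquad\psi_q(\tau)=\Psi\big(\tfrac12(1+\varepsilon)^2\mathfrak g(t_q)^2\tau^2,\ W_q\big).$$
Grouping the terms of $W_k$ by their smaller index, we get
$$W_k\ge W_m+(1-\varepsilon)\,\eta\sum_{m\le q<k}\ \eta\sum_{|i|<k-q}\psi_q(i\eta).$$

Since $\Psi(r,u)=\int e^{-\xi r}(1-e^{-\xi u})\sigma(d\xi)$, the function $\psi_q$ is a positive mixture of centered Gaussians. These have positive Fourier transforms, so Poisson summation gives
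$$\eta\sum_{i\in\mathbb Z}\psi_q(i\eta)\ge\int_{\mathbb R}\psi_q=\frac{2\Phi(W_q)}{(1+\varepsilon)\mathfrak g(t_q)}.$$
Also $\psi_q(\tau)\le MW_q|\tau|^{2\alpha-2}$. Hence the missing terms $|i|\ge k-q$ contribute in total at most
$$MW_k\,\eta\sum_{m\le q<k}(t_k-t_q)^{2\alpha-1}\le M\ell^{2\alpha}W_k\le\varepsilon W_k$$
for small $\ell$. Therefore
$$(1+\varepsilon)W_k\ge w_k:=W_m+\frac{1-\varepsilon}{1+\varepsilon}\sum_{m\le q<k}\frac{2\eta\,\Phi(W_q)}{\mathfrak g(t_q)},$$
and $\Phi(W_k)\ge\Phi(w_k)/(1+\varepsilon)$ by concavity. In every step with $w_{k+1}\le(1+\varepsilon)w_k$ we thus have
$$\int_{w_k}^{w_{k+1}}\frac{du}{\Phi(u)}\ge\frac{w_{k+1}-w_k}{(1+\varepsilon)\Phi(w_k)}\ge\frac{1-\varepsilon}{(1+\varepsilon)^3}\,\frac{2\eta}{\mathfrak g(t_k)}.$$
The sequence $w_k$ increases and lies in $[c\delta^2/2,M]$. So there are only $O(\log(1/\delta))=o(1/\eta)$ other steps. Sum over $k$, use $w_m=cU(s)$ and $w_n\le(1+\varepsilon)U(t)$, and rename $\varepsilon$. ∎

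### 4.5 Proof of Theorem 5

*(a) implies (b).* Since $U_k$ is bounded and $\Phi$ is concave, $U_k\le M\Phi(U_k)$. Lemma 11 gives $U_{k+1}-U_k\le M\eta(\Phi(U_k)+\eta)$, and hence
$$\int_{\delta^2/2}^{U(T)}\frac{du}{\Phi(u)+\eta}\le MT .$$
If $U(T)$ stayed away from zero along a sequence $\eta,\delta\to0$, Fatou's lemma would contradict (a). So $U(T)\to0$, and $\Delta_{\eta,\delta}(t)\to0$ by Lemma 10.

*(a) implies (c).* Let $x$ and $x'$ be the limiting runs from $0$ with distinct learning rates $\eta,\eta'\to0$. By (7), every sequence has a subsequence along which $\frac12\|x(t)-x'(s)\|^2$ converges uniformly. Write the limit as $r(t,s)+E(t,s)$. By Section 4.3 both runs have the same limits $R$ and $r$. So the computation that led to (11) gives
$$E(t,s)=\int_0^t\!\!\int_0^sR(t,u)R(s,v)\big[K(r)-K(r+E)\big](u,v)\,dv\,du .$$

Here $E$ need not be positive. However, both runs have the cost curve $\mathfrak f$, and $\mathbf f_d$ is $M$-Lipschitz. Hence
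$$r(t,s)+E(t,s)\ge c\,|\mathfrak f(t)-\mathfrak f(s)|^2\ge c(t-s)^2 .$$
The same lower bound holds for $r$. So the bracket is at most $\Psi(c(u-v)^2,|E(u,v)|)$ in absolute value. Thus $\bar E(t)=\max_{[0,t]^2}|E|$ satisfies $\bar E(t)\le M\int_0^t\Phi(\bar E(u))\,du$. By (a) and Osgood's lemma, $E=0$. Every subsequential limit of $\Lambda_{\eta,\eta'}(t)^2$ has the form $2E(t,t)$, so (c) holds.

*If (a) fails.* Apply Lemma 12 with $s=0$ and $\varepsilon=1$ on the interval $[0,\min(t,\ell)]$. Since $U$ increases,
$$\int_0^{2U(t)}\frac{du}{\Phi(u)}\ge c\min(t,\ell)-o(1).$$
The integral converges at zero, so $U(t)$ is bounded below in every admissible limit. Lemma 10 gives $\liminf\Delta_{\eta,\delta}(t)\ge c(t)>0$.

By stationarity, $\Lambda$ does not depend on the common starting point. The triangle inequality for the runs $X^\eta,X^{\eta'},Y^{\eta'},Y^\eta$ therefore gives
$$\Delta_{\eta,\delta}(t)\le2\Lambda_{\eta,\eta'}(t)+\Delta_{\eta',\delta}(t).$$
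Let $\delta=\eta\to0$ with $\eta'$ fixed. The last term tends to zero, because (11) is then a continuous recursion of fixed length. So $\liminf_{\eta\to0}\Lambda_{\eta,\eta'}(t)\ge c(t)/2$, and both (b) and (c) fail. ∎

### 4.6 Proof of Theorem 6

Take $T\in(t,T_*)$. By Lemma 10, $\Delta_{\eta,\delta}(t)^2\asymp U(t)$.

*The function $\Phi$.* If $\beta>1/2$, then $\Phi(u)\le u\int_0^\infty J(\tau^2/2)\,d\tau\le Mu$. Let $\beta\le1/2$. The monotone density theorem gives $J(r)\sim\frac d{dr}\,a(2r)^\beta$ as $r\to0$. Lags $\tau$ bounded away from zero contribute $O(u)$ to $\Phi(u)$. Hence, as $u\to0$,
$$\Phi(u)\sim a\int_0^1\big((\tau^2+2u)^\beta-\tau^{2\beta}\big)d\tau\sim\begin{cases}\frac a2\,u\log\frac1u,&\beta=\frac12,\\[2pt] aI_\beta\,(2u)^{\beta+1/2},&\beta<\frac12.\end{cases}\tag{12}$$

*A lower bound created by the step size.* The diagonal term $P_{kk}$ alone gives $U_{k+1}\ge U_k+c\eta^2U_k^\beta$. While $U_k^{1-\beta}\le c\eta^2$, the sequence at least doubles in each step. This lasts for $O(\log(1/\delta))=o(1/\eta)$ steps. In every later step, $U_k^{1-\beta}$ increases by at least a constant times $\eta^2$. So for each fixed $s\in(0,T]$ there is $c_s>0$ such that eventually
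$$U(s)\ge c_s\max\big(\delta^2,\eta^{1/(1-\beta)}\big).\tag{13}$$

*Proof of (i).* Lemma 11 and Young's inequality give
$$U_{k+1}-U_k\le M\eta\big(U_k+\eta U_k^\beta\big)\le M\eta\big(U_k+\eta^{1/(1-\beta)}\big).$$
So $U(t)\le M(\delta^2+\eta^{1/(1-\beta)})$, which matches (13).

*Proof of (ii).* By (12) and the proof of Theorem 5, $U(T)\to0$. Put $H(u)=\log\log(1/u)$ and $u_0=\max(\delta,\eta)^2$. As $u\to0$, multiplying $u$ by a constant changes $H(u)$ by $o(1)$. It therefore suffices to show
$$H(u_0)-H(U(t))\to a\int_0^t\frac{ds}{\mathfrak g(s)}.\tag{14}$$

Let $\hat U_k=\max(U_k,u_0)$. For $u\ge\eta^2$ we have $\eta(1-K(u))\le Mu=o(\Phi(u))$. The right side in Lemma 11 is increasing in $U_k$, so eventually
$$\hat U_{k+1}-\hat U_k\le(1+\varepsilon)\frac{a\eta}{\mathfrak g(t_k)}\,\hat U_k\log\frac1{\hat U_k}.$$
The function $u\log(1/u)$ increases near zero, so $H(\hat U_k)-H(\hat U_{k+1})\le(1+\varepsilon)a\eta/\mathfrak g(t_k)$. Summing over $k$ gives the upper bound in (14).

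For the lower bound fix $s\in(0,t)$. By (13), $H(U(s))\le H(u_0)+o(1)$. Split $[s,t]$ into finitely many intervals of length at most $\ell$, and apply Lemma 12 and (12) to each. This gives
$$H(U(s))-H(U(t))\ge(1-\varepsilon)\,a\int_s^t\frac{d\tau}{\mathfrak g(\tau)}-o(1).$$
Letting $s,\varepsilon\to0$ proves (14).

*Proof of (iii).* The arrays $D_{kj}$ and $U_k$ change by at most $M\eta$ when an index changes by one. So every admissible sequence has a subsequence along which they converge uniformly to Lipschitz functions $\mathsf D(t,s)$ and $\mathsf U(t)$, with $\mathsf U(0)=0$. By (11),
$$\mathsf D(t,s)=\int_0^t\!\!\int_0^sR(t,u)R(s,v)\,\Psi\big(r(u,v),\mathsf D(u,v)\big)\,dv\,du.\tag{15}$$

Lemma 12 shows that $\mathsf U>0$ on $(0,T]$. Lemma 11 gives $\mathsf U'\le(2+\varepsilon)\Phi(\mathsf U)/\mathfrak g+M_\varepsilon\mathsf U$ almost everywhere. Since $\mathfrak g(0)=1$ and $u=o(\Phi(u))$, the two lemmas yield, as $t\to0$,
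$$\int_0^{\mathsf U(t)}\frac{du}{\Phi(u)}\le(2+\varepsilon+o(1))\,t,\qquad\int_0^{(1+\varepsilon)\mathsf U(t)}\frac{du}{\Phi(u)}\ge(2-\varepsilon-o(1))\,t .$$
By (12), $\int_0^udw/\Phi(w)\sim(2u)^{1/2-\beta}/((1-2\beta)aI_\beta)$. Combining this with Lemma 10 gives
$$\sqrt{2\mathsf D(t,s)}\sim\big(2(1-2\beta)\,aI_\beta\,s\big)^{1/(1-2\beta)}\quad\text{uniformly over }0<s\le t,\text{ as }t\to0.\tag{16}$$

It remains to show that two subsequential limits $\mathsf D$ and $\tilde{\mathsf D}$ agree. Fix $\kappa>1$ and let $N=(\mathsf D-\kappa\tilde{\mathsf D})^+$. By (16), $N$ vanishes on a square $[0,\tau]^2$ with $\tau>0$. By (8) and Lemma 10,
$$(r+\tilde{\mathsf D})(u,v)\ge c(u-v)^2+c\,\tilde{\mathsf U}(\min(u,v)),$$
which is bounded away from zero outside this square. By concavity,
$$\Psi(r,\mathsf D)-\kappa\Psi(r,\tilde{\mathsf D})\le\Psi(r,\mathsf D)-\Psi(r,\kappa\tilde{\mathsf D}).$$
The right side is nonpositive inside the square and at most $J(r+\tilde{\mathsf D})N$ outside it. So (15) gives $N(t,s)\le M_\tau\int_0^t\int_0^sN$, and iteration shows that $N=0$.

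Letting $\kappa\downarrow1$ and exchanging the roles of the two limits gives $\mathsf D=\tilde{\mathsf D}$. Thus $\Delta_{\eta,\delta}(t)\to\Delta_*(t):=\sqrt{2\mathsf D(t,t)}>0$, and (16) is the stated asymptotic. ∎

*Proof of Corollary 3.* For $1<\nu<2$, the expansion of $\mathcal K_\beta$ at zero gives the hypothesis of Theorem 6 with $\beta=\nu-1$ and $a=4^{-\beta}\Gamma(1-\beta)/\Gamma(1+\beta)$. For $\nu=3/2$ this is $a=1$, and $\mathfrak g=(-\mathfrak f')^{1/2}$. For $\nu\ge2$ we have $1-K(r)=O(r^{3/4})$, so $\Phi(u)=O(u)$ for every $\nu>3/2$. Together with (12), this shows that the integral in Theorem 5 diverges exactly when $\nu\ge3/2$. ∎

## 5 Outlook

1. **Finite-time arrest.** We have not determined whether $T_*$ can be finite. If it is, the limiting gradient norm reaches zero in finite time, and our theorems say nothing about later times.
2. **Order of limits.** The dimension tends to infinity before $\eta$ and $\delta$ vanish. We give no rate at which they may decrease with $d$.
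3. **Other functions and algorithms.** The Markov chain in Lemma 9 comes from stationarity and the plain gradient step. Non-stationary isotropic kernels and momentum methods would need a substitute for it.
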